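# A Direct Lyapunov Proof of Large-Signal Stability for a DC Microgrid with Nested Control and Slow Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested distributed controllers are designed to make the generators of a DC microgrid share current while their voltages stay within limits. Skaga, Sadabadi and Bergna-Diaz gave a global exponential stability theorem for such a controller, under monotonicity conditions, global quadratic bounds and a sufficiently slow outer loop. We prove their theorem by differentiating one explicit function along the closed loop, with no reduced system, boundary layer or singular perturbation theorem. The proof needs monotone Lipschitz nonlinearities, the existence of steady states, a positive leakage in the dual state, and two sector bounds implied by the original hypotheses. Only the primal time constants must be large. We also treat the hyperbolic tangent controller, for which the original bounds cannot hold globally. With slow primal dynamics and a sector bound of linear growth, its equilibrium is globally exponentially stable if some unit has a primal leakage. Without such a leakage, it is exponentially stable on every bounded set, but not globally.

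## I. Introduction

A DC microgrid must divide its load among distributed generators (DGs) in proportion to their ratings and keep each DG voltage in a safe range. The controller of Skaga, Sadabadi and Bergna-Diaz [1] uses two nested loops for this purpose. A saturated local regulator tracks a current set-point, and a distributed primal–dual loop adjusts the set-points. The main result of [1], its Theorem 2, asserts global exponential stability (G.E.S.) for any number of DGs, provided the outer loop is slow and certain monotonicity conditions and quadratic bounds hold. The companion papers [2], [3] study other orderings of the time scales.

### A. Research Gap

The proof in [1], the only one we know of, has four stages. It rewrites the closed loop as a reduced system and a boundary layer system, analyzes each of the two, and then invokes [4, Thm. 11.4]. That theorem is itself proved by constructing two converse Lyapunov functions and combining them.

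A global result by this route needs further work. The cited theorem has a local conclusion. It also requires exponential stability of the boundary layer uniformly in the frozen slow state, whereas [1] freezes that state only at its equilibrium value. General results on low-gain integral control [5], [6] and on contracting two-time-scale systems [7] likewise assume a uniformly exponentially stable or contracting fast system.

### B. Contributions

We replace all four stages by one computation. The outer loop sees the inner loop only through the electrical variables, and the resistances already damp the tracking error in those variables. Adding one cross term to the inner-loop energy exposes this damping. The cost is a single term proportional to the speed of the set-points, so stability of the frozen inner loop never has to be established.

The proof consists of Lemma 1 and Theorem 1 and uses no outside result. Corollary 1 recovers [1, Thm. 2] in full. One of the three original bounds, strict monotonicity, and slowness of the dual state all turn out to be unnecessary.

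The ingredients have precedents. The two energies, including the Lur'e-type integral, are those of [1]. Shifting a storage function by a term linear in the state comes from shifted and equilibrium-independent passivity [8], [9]. Weighted sums of Lyapunov functions are standard [10], as is deducing Lipschitz continuity of a steady state from monotonicity (cf. [7, Lem. 4.7]). Our contribution is an arrangement of these ideas that removes the intermediate stability theorems.

Section II gives the model and Section III the proof. Section IV, which that proof does not need, treats bounded saturations. Section V concludes.

## II. System Modeling and Control Framework

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive constants that may change between occurrences. **They never depend on the state or on the outer-loop time constants $\tau_p,\tau_d$.** If $\xi$ is the deviation of the state from an equilibrium, G.E.S. means that for some $\kappa,\eta>0$ all solutions satisfy

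$$|\xi(t)|\le\kappa\exp(-\eta t)\,|\xi(0)|,\qquad t\ge0.\tag{1}$$

### A. Dynamical Model

Let $e$ collect the $n$ DG currents, the line currents and the load voltages. The DG currents are $I=E^\top e$, where $E^\top$ selects the first $n$ entries. With DG voltages $u$, the network of [1] is

$$Q\dot e=(J-P)e+Eu-d.$$

The positive diagonal matrix $Q$ holds the inductances and capacitances, and the positive diagonal matrix $P$ holds the resistances and load conductances. The interconnection matrix $J$ is skew-symmetric. The constant vector $d$ holds the load currents, and $E^\top d=0$.

### B. Nested Distributed Control

With $u=\omega_1(v)-\omega_2(\lambda,I)$, the closed loop is

$$Q\dot e=(J-P)e+E[\omega_1(v)-\omega_2(\lambda,I)]-d,\tag{2a}$$

$$\tau\dot v=-g(v)+K[\sigma(\lambda)-\Lambda I],\qquad g(v)=\gamma(v)+B_vv,\tag{2b}$$

$$\tau_p\dot\lambda=\Lambda I-\sigma(\lambda)-B_\lambda(\lambda-\lambda^*)-k\mathcal L\lambda-\mathcal L\zeta,\tag{2c}$$

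$$\tau_d\dot\zeta=\mathcal L\lambda-B_\zeta\zeta.\tag{2d}$$

Here $v$ is the regulator state, $\lambda$ the primal state and $\zeta$ the dual state. All nonlinearities act element-wise, $k>0$, and $\mathcal L$ is the Laplacian of a connected undirected graph. The matrices $\tau,\tau_p,\tau_d,K,\Lambda,B_\zeta$ are positive diagonal, and $B_v,B_\lambda$ are nonnegative diagonal. We denote the smallest diagonal entry of $\tau_p$ by $T$.

The leakages $B_v$ and $B_\zeta$ are those of [1, Thm. 1]. The latter cannot be omitted, since $\mathbf 1^\top\tau_d\zeta$ would then be conserved. The main theorem of [1] has $B_\lambda=0$, and $B_\lambda\ne0$ is the variant in [1, Sec. IV].

The particular nonlinearities in [1] are

$$\begin{aligned}
\omega_1(v_i)&=V^*+\Delta_1\tanh(v_i/\Delta_1),\\
\omega_2(\lambda_i,I_i)&=\Delta_2\tanh\big(k_p(\Lambda_iI_i-\lambda_i)\big),\\
\sigma(\lambda_i)&=K_I+\Delta_I\tanh(\lambda_i/\Delta_I),\\
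\gamma(v_i)&=\rho(v_i)v_i,\\
\rho(s)&=\alpha\big[1+\tfrac12\tanh(\beta(s-v_0))-\tfrac12\tanh(\beta(s+v_0))\big],
\end{aligned}\tag{3}$$

with $\Delta_1,\Delta_I,\alpha,\beta,v_0>0$ and $\Delta_2,k_p\ge0$. Section III does not rely on these formulas.

## III. System Steady State and Stability Analysis

**Assumption 1** (Nonlinearities). The maps $\omega_1,\omega_2,g,\sigma$ are globally Lipschitz. The components of $\omega_1$, $g$ and $\omega_2(\lambda,\cdot)$ are nondecreasing.

**Assumption 2** (Steady States). For each constant $\lambda$, the inner loop (2a)–(2b) has a unique steady state $h(\lambda)=(h^e(\lambda),h^v(\lambda))$. The closed loop (2) has an equilibrium.

Assumption 2 is part of the setting of [1] (Assumption 3 and Section III-A there). Neither $h$ nor the equilibrium depends on $\tau_p,\tau_d$.

### A. Equilibrium Analysis

Put $z=(e,v)$, $D=(K\Lambda)^{-1}$ and $A=\operatorname{diag}(Q,D\tau)$. Multiply (2b) by $D$ and write the inner loop as $A\dot z=f(z,\lambda)$. Define

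$$\phi(z)=(e,\omega_1(v)),\qquad w(\lambda)=\phi(h(\lambda)),\qquad r=e-h^e(\lambda).$$

Thus $r$ is the electrical tracking error.

**Lemma 1** (Resistive Dissipation). *Under Assumptions 1 and 2, for all $z$ and $\lambda$,*

$$[\phi(z)-w(\lambda)]^\top f(z,\lambda)\le-r^\top Pr.\tag{4}$$

*Moreover, $w$, and hence $h^e$, is globally Lipschitz.*

*Proof.* Fix $\lambda$, and let a hat denote the value at $z$ minus the value at $h(\lambda)$. Since $f(h(\lambda),\lambda)=0$,

$$f(z,\lambda)=\big((J-P)r+E(\hat\omega_1-\hat\omega_2),\ -D\hat g-\hat I\,\big).$$

Take the inner product with $(r,\hat\omega_1)$. We have $r^\top Jr=0$, and the two terms $\hat I^\top\hat\omega_1$ cancel. What remains is

$$-r^\top Pr-\hat I^\top\hat\omega_2-\hat\omega_1^\top D\hat g.$$

The last two products are nonnegative by monotonicity, which proves (4).

Now take $z=h(\lambda')$ and $s=|\lambda'-\lambda|$. Then $|f(z,\lambda)|=|f(z,\lambda)-f(z,\lambda')|\le Cs$. At any steady state, (2a) gives $\omega_1=\omega_2+E^\top(P-J)e$, so

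$$|w(\lambda')-w(\lambda)|\le C(|r|+s).$$

Hence (4) yields $|r|^2\le C(|r|+s)s$. It follows that $|r|\le Cs$, and so $|w(\lambda')-w(\lambda)|\le Cs$. ∎

As in [1], let

$$\mathcal M(\lambda)=\sigma(\lambda)-\Lambda E^\top h^e(\lambda)+B_\lambda(\lambda-\lambda^*).$$

From now on, we move the equilibrium to the origin and subtract from each map its equilibrium value. Then (2) holds with $d=0$ and $\lambda^*=0$, all maps vanish at the origin, and Assumption 1 and Lemma 1 are unchanged. With $F(\lambda)=\mathcal M(\lambda)+k\mathcal L\lambda$, equation (2c) reads

$$\tau_p\dot\lambda=-F(\lambda)-\mathcal L\zeta+\Lambda E^\top r.\tag{5}$$

We write $x=(\lambda,\zeta)$ and $\xi=(z,x)$.

### B. Lyapunov Stability Analysis

**Theorem 1** (Global Exponential Stability). *Let Assumptions 1 and 2 hold. Suppose that, for some $b,m>0$ and all $v,\lambda$,*

$$v^\top g(v)\ge b|v|^2,\qquad\lambda^\top F(\lambda)\ge m|\lambda|^2.\tag{6}$$

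*Then there is $T^*>0$ such that (2) is G.E.S. for every $\tau_p$ with $T\ge T^*$ and every $\tau_d$.*

*Proof.* The Lyapunov function is $S=U+\delta W+\delta^2Y$, where $\delta>0$ is chosen below and

$$U=\sum_jA_{jj}\int_0^{z_j}\phi_j(s)\,ds\;-\;z^\top Aw(\lambda),$$

$$W=\tfrac12\lambda^\top\tau_p\lambda+\tfrac12\zeta^\top\tau_d\zeta,\qquad Y=\tfrac12v^\top\tau v.$$

The vector field is globally Lipschitz, so solutions exist for all time. By Lemma 1, $S$ is locally Lipschitz along them, and we may differentiate almost everywhere. Lemma 1 and (2c) give

$$|w(\lambda)|+|\sigma(\lambda)|\le C|\lambda|,\qquad|e|\le|r|+C|\lambda|,\qquad\Big|\frac{dw}{dt}\Big|\le C|\dot\lambda|\le\frac CT|\xi|.\tag{7}$$

By (4)–(7), the symmetry of $\mathcal L$ and Young's inequality,

$$\begin{aligned}
\dot U&=(\phi-w)^\top f-z^\top A\frac{dw}{dt}&&\le-c|r|^2+\frac CT|\xi|^2,\\
\dot W&=-\lambda^\top F-\zeta^\top B_\zeta\zeta+\lambda^\top\Lambda E^\top r&&\le-c|x|^2+C|r|^2,\\
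\dot Y&=-v^\top g+v^\top K(\sigma-\Lambda I)&&\le-c|v|^2+C|x|^2+C|r|^2.
\end{aligned}\tag{8}$$

Adding these with their weights gives

$$\dot S\le-(c-C\delta-C\delta^2)|r|^2-\delta(c-C\delta)|x|^2-c\delta^2|v|^2+\frac CT|\xi|^2.$$

Fix $\delta$, independently of $\tau_p,\tau_d$, so that both parentheses are positive. Since $|\xi|^2\le C(|r|^2+|x|^2+|v|^2)$ by (7), we obtain

$$\dot S\le-(c-C/T)|\xi|^2.\tag{9}$$

It remains to bound $S$. The sum in $U$ is at least $\frac12e^\top Qe$, because the integrals of $\omega_1$ are nonnegative. Using Young's inequality and $|\lambda|^2\le2W/T$,

$$S\ge c|z|^2-C|z||\lambda|+\delta W\ge c|z|^2+(\delta-C/T)W.\tag{10}$$

Choose $T^*$ so that the parentheses in (9) and (10) are positive for $T\ge T^*$, and fix such a $\tau_p$ and any $\tau_d$. By (10), $S$ is at least a positive multiple of $|\xi|^2$. It is also at most a multiple of $|\xi|^2$, since $\phi$ and $w$ are Lipschitz. Thus (9) gives $\dot S\le-2\eta S$ for some $\eta>0$, and (1) follows. ∎

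We now check that this contains the original theorem. The maps called $\Omega_1,\Gamma,\Omega_2$ in [1] are our shifted $\omega_1,\gamma,\omega_2(0,\cdot)$.

**Corollary 1** ([1, Thm. 2]). *Let Assumption 2 hold. Let $\sigma$ be Lipschitz and let $\omega_2$ be a function of $\Lambda I-\lambda$, as in (3). Suppose that $\omega_1$, $\gamma$ and $\omega_2(0,\cdot)$ are Lipschitz and element-wise strictly increasing, and that $\mathcal M$ is strictly monotone. Suppose also that, for some $\nu,\Phi,m>0$ and all $I,v,\lambda$,*

$$I^\top\omega_2(0,I)\ge\nu|I|^2,\qquad\omega_1(v)^\top D[\gamma(v)-B_vv]\ge\Phi|v|^2,\qquad\lambda^\top\mathcal M(\lambda)\ge m|\lambda|^2.\tag{11}$$

*Then (2) is G.E.S. for all sufficiently large $\tau_p,\tau_d$.*

*Proof.* Assumption 1 is immediate. The third bound in (11) gives the second in (6), because $\mathcal L$ is positive semidefinite. Next apply the second bound in (11) to a vector whose only nonzero entry is $v_i=s$. Both $\omega_{1,i}(s)$ and $g_i(s)$ have the sign of $s$, and $|\omega_{1,i}(s)|\le C|s|$, so

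$$\Phi s^2\le D_{ii}\,\omega_{1,i}(s)g_i(s)\le Cs\,g_i(s).$$

Summing over the coordinates gives the first bound in (6), and Theorem 1 applies. ∎

The sign of $B_v$ in (11) is as printed in [1]. The proof is the same with the plus sign that appears in the derivative computed there.

**Remark 1** (Scalability). The threshold $T^*$ depends only on $b,m,k$, the Lipschitz constants, the operator norms of $J$ and $\mathcal L$, and the extreme entries of the diagonal matrices other than $\tau_p,\tau_d$. One threshold therefore serves all networks that share these bounds, whatever their size.

## IV. Practical Guarantees for the Saturated Controller

For the functions (3) with $B_\lambda=0$, the left sides of (11) grow at most linearly, so (11) cannot hold on the whole space. Section III makes no use of this conflict, since it does not assume bounded nonlinearities. We now show that the weaker hypotheses of Theorem 1 can be met by (3), and then treat the case without primal leakage.

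**Lemma 2** (Saturated Controller). *For (3), the following hold.*

1. *Assumption 1 holds, and $g_i'\ge\rho(0)>0$. In particular, the first bound in (6) holds at any equilibrium.*
2. *The steady state $h(\lambda)$ exists and is unique. The maps $w$ and $\mathcal M(\lambda)-B_\lambda\lambda$ are bounded, and the latter has a Lipschitz constant $\ell$ independent of $B_\lambda$.*
3. *If $B_\lambda\ne0$, then (2) has an equilibrium. If all diagonal entries of $B_\lambda$ exceed $\ell$, then all hypotheses of Theorem 1 hold.*

*Proof.* We work in the unshifted coordinates.

1) The function $\rho$ is even, bounded and nondecreasing on $[0,\infty)$, and $s\rho'(s)$ is bounded. Hence $\gamma'(s)=\rho(s)+s\rho'(s)$ is bounded and is at least $\rho(0)=\alpha(1-\tanh(\beta v_0))>0$. The conditions on the other maps are clear.

2) At a steady state, $v=g^{-1}(K[\sigma(\lambda)-\Lambda I])$ and

$$e=(P-J)^{-1}\big(E[\omega_1(v)-\omega_2(\lambda,I)]-d\big).$$

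After substituting for $v$, the right side is continuous in $e$ and takes values in a ball independent of $\lambda$. A continuous self-map of a closed Euclidean ball has a fixed point (Brouwer's theorem), so a steady state exists and $h^e$ is bounded.

The proof of Lemma 1 used only that $h(\lambda)$ is a steady state. Applying (4) to a second steady state gives $r=0$, and then the two values of $v$ also agree. The remaining claims follow from Lemma 1 and the boundedness of $\omega_1$ and $\sigma$.

3) By connectivity, $B_\lambda+k\mathcal L$ is positive definite when $B_\lambda\ne0$. Equilibria correspond to solutions of

$$\lambda=-(B_\lambda+k\mathcal L+\mathcal LB_\zeta^{-1}\mathcal L)^{-1}[\mathcal M(\lambda)-B_\lambda\lambda],$$

and Brouwer's theorem again provides one. If $m=\min_i(B_\lambda)_{ii}-\ell$ is positive, the second bound in (6) holds with this $m$. ∎

Back in the shifted coordinates, consider the weaker sector bound

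$$\lambda^\top F(\lambda)\ge m\min\{|\lambda|^2,|\lambda|\}\quad\text{for all }\lambda.\tag{12}$$

It holds for some $m>0$ whenever $\mathcal M$ is monotone and the third bound in (11) holds near the origin. Indeed, $s\mapsto a^\top\mathcal M(sa)$ is then nondecreasing for each unit vector $a$. In particular, (12) follows from the Jacobian condition in [1, Assumption 4].

**Theorem 2** (Stability under Saturation). *Consider (2) with the functions (3). Suppose that it has an equilibrium at which (12) holds for some $m>0$. Then there is $T^*>0$ such that, for $T\ge T^*$ and every $\tau_d$:*

*(a) If $B_\lambda\ne0$, the system is G.E.S.*

*(b) If $B_\lambda=0$, then (1) holds on each bounded set of initial states. The constants $\kappa,\eta$ may depend on the set, but $T^*$ does not.*

*Moreover, if $B_\lambda=0$, the system is not G.E.S. for any choice of time constants.*

*Proof.* (a) Since $B_\lambda+k\mathcal L$ is positive definite, Lemma 2 gives $\lambda^\top F\ge c|\lambda|^2-C|\lambda|$. Use this for large $\lambda$ and (12) for the remaining $\lambda$. This yields (6), and Theorem 1 applies.

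(b) We repeat the proof of Theorem 1 with the mean of $\lambda$ clipped, as in the Huber loss. Put

$$t_p=\operatorname{tr}\tau_p,\qquad\mu=\mathbf 1^\top\tau_p\lambda/t_p,\qquad\lambda_\perp=\lambda-\mu\mathbf 1.$$

The mean $\mu$ lies between the extreme entries of $\lambda$. Connectivity therefore gives $\lambda_\perp^\top\mathcal L\lambda_\perp\ge c|\lambda_\perp|^2$, uniformly in $\tau_p$. As $\mathcal M$ is bounded, $\lambda_\perp^\top F(\lambda)\ge-C_0$ for some $C_0\ge0$ independent of $\tau_p$.

Fix $R\ge1$ with $mR\ge C_0+1$. Let $\mu_R$ be the point of $[-R,R]$ nearest to $\mu$, and set $q=\lambda_\perp+\mu_R\mathbf 1$. Then $\mathcal Lq=\mathcal L\lambda$, and either $q=\lambda$ or $|q|\ge R$. We claim that

$$|w(\lambda)|+|\sigma(\lambda)|\le C|q|,\qquad q^\top F(\lambda)\ge c|q|^2.\tag{13}$$

The first bound holds because $w$ and $\sigma$ are both Lipschitz and bounded. The second holds for large $|q|$, since $q^\top F\ge c|\lambda_\perp|^2-C|q|$ and $|\lambda_\perp|\ge|q|-R\sqrt n$. In the remaining bounded range of $q$, it follows from (12) when $q=\lambda$. When $q\ne\lambda$, we have $|\lambda|\ge|\mu|>R$ and $q=\theta\lambda+(1-\theta)\lambda_\perp$ with $\theta=R/|\mu|$. Then

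$$q^\top F\ge\theta m|\lambda|-C_0\ge mR-C_0\ge1,$$

which suffices on a bounded range. This proves (13).

Replace $W$ by

$$W_R=W-\tfrac12t_p(\mu-\mu_R)^2=\tfrac12q^\top\tau_pq+\tfrac12\zeta^\top\tau_d\zeta+t_pR\,|\mu-\mu_R|.$$

This function is continuously differentiable and radially unbounded in $x$, and $\nabla_\lambda W_R=\tau_pq$. Hence

$$\dot W_R=-q^\top F-\zeta^\top B_\zeta\zeta+q^\top\Lambda E^\top r.$$

By (13) and $\mathcal L\lambda=\mathcal Lq$, the estimates (7)–(10) hold with $|\lambda|,|x|,|\xi|,W$ replaced by $|q|,|(q,\zeta)|,|(z,q,\zeta)|,W_R$. So there are $\delta$ and $T^*$ such that, for $T\ge T^*$, the function $S_R=U+\delta W_R+\delta^2Y$ satisfies

$$\dot S_R\le-c|(z,q,\zeta)|^2,\qquad S_R\ge c|z|^2+\tfrac\delta2W_R.$$

Solutions that start in a bounded set therefore remain in a bounded set. On that set $|\lambda|$ is at most a fixed multiple of $|q|$. Thus $S_R$ and $-\dot S_R$ are both at least positive multiples of $|\xi|^2$ there. Since $W_R\le W$, the function $S_R$ is also at most a multiple of $|\xi|^2$, and (1) follows.

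For the last assertion, let $B_\lambda=0$ and start from $\lambda=s\mathbf 1$, $s>0$, with all other states zero. The input in (2a) is bounded, so $\frac d{dt}(e^\top Qe)\le-c|e|^2+C$. Hence $e$ is bounded uniformly in $s$ and $t$, and so is $t_p\dot\mu=\mathbf 1^\top(\Lambda I-\sigma(\lambda))$. Consequently

$$|\xi(t)|\ge s-Ct/t_p,\qquad|\xi(0)|=s\sqrt n.$$

If (1) held globally, letting $s\to\infty$ would give $1\le\kappa\sqrt n\exp(-\eta t)$ for all $t$, which is impossible. ∎

## V. Conclusion and Further Work

The stability theorem of [1] follows from one dissipation inequality and one explicit Lyapunov function. Under Assumptions 1 and 2 and the sector bounds (6), slow primal dynamics suffice for G.E.S., whatever the dual time constants. For the hyperbolic tangent controller under (12) and slow primal dynamics, G.E.S. holds exactly when at least one DG has a primal leakage. Like [1], we assume zero-order converter models and linear loads. Verifying (12) from network data when the primal leakage is small or absent is left for further work.
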